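# A Square-Root Barrier for Sum of Squares Certificates of the Spark of Incoherent Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hierarchy of semidefinite programming (SDP) relaxations for the spark of an $m\times n$ matrix, that is, the least number of nonzero entries of a nonzero kernel vector. We prove a deterministic upper bound on the value of the relaxation of order $r$ in terms of the coherence of the kernel. For every real equiangular tight frame with $n\ge 2m$, the value has order $\sqrt m$ at each fixed order $r\geq2$, although the spark can be proportional to $m$. For a Gaussian matrix with $(2r)^Cm\log n\le n\le e^{m/200}$, the value is at most $(2r)^C\sqrt{m\log n}$ with high probability, while the spark is $m+1$. Here $C$ is an absolute constant. A weaker barrier is proved for the hierarchy with a small cut-off on the objective.

## 1 Introduction

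The Lasserre hierarchy [18] bounds a polynomial optimization problem from below by a sequence of SDP relaxations. Their size grows quickly with the order, so the method is practical only if a low order suffices. Jeyakumar, Kim, Lee and Li [14] proposed a version for unbounded feasible sets, in which a cut-off $c$ on the objective is added as a constraint. They applied it to finding solutions with the fewest nonzero entries. Order two solved their test problems, which have $3\times4$ blocks, including one on which $\ell_1$ minimization fails. This leaves open what the hierarchy can certify when a block is large.

A basic member of their class [14, Section 6] is

$$(S)\qquad \min\ \sum_{a=1}^n w_a^2\quad\text{s.t.}\quad Ax=0,\quad \|x\|^2=1,\quad (1-w_a)x_a=0,\ \ a=1,\dots,n,$$

where $A\in\mathbb R^{m\times n}$. Its value is the *spark* of $A$. The spark exceeds $2k$ exactly when all $k$-sparse vectors $x$ can be recovered from $Ax$ [11]. It equals $m+1$ for a generic matrix with $n>m$, and it is NP-hard to compute [24]. The classical lower bound by coherence [11] gives at most $O(\sqrt m)$ when $n\ge2m$. This is the square-root bottleneck of compressed sensing, which special constructions are known to break [5, 16].

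We show that low orders of the hierarchy cannot break it for any tight frame of near-optimal coherence with $n\ge2m$, nor for Gaussian matrices. Below, $C$ denotes an absolute constant.

(1) We bound the relaxation of order $r$ for every $\mu$-incoherent matrix (Definition 2.2). Its value is at most $(2r)^C(1+n\mu)$ if $\mu\sqrt n\le(2r)^{-C}$, and at most $(2r(1+\mu\sqrt n))^{Cr}\sqrt n$ without this condition.

(2) For all real equiangular tight frames with $n\ge 2m$, we deduce that a fixed order improves the coherence bound by at most a constant factor. For an explicit Paley matrix with $p$ columns and spark $(p+1)/2$, all orders $2\le r=o(\log p/\log\log p)$ give $p^{1/2+o(1)}$.

(3) For Gaussian matrices with $m^{1+\varepsilon}\le n\le m^{O(1)}$, we show that certifying spark at least $m^{1/2+\varepsilon}$ requires order $m^{\Omega(\varepsilon)}$, with high probability. This holds without a cut-off and with any cut-off $c\ge m^{1+\varepsilon}$, including the choice $c>n$ of [14].

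(4) For smaller cut-offs we prove less. On the Paley and Gaussian matrices, no fixed order certifies spark $m^{1-o(1)}$, whatever the cut-off.

Square-root limits are known for particular linear and semidefinite tests of the null space property [15, 6]. For random matrices, there is evidence from low-degree polynomials that restricted isometry and subspace distortion are hard to certify [10, 8]. The closest sum of squares (SOS) lower bounds concern sparse principal components [19, 21], Boolean vectors in random subspaces [12] and non-Gaussian directions [9]. These need random data, and those of high degree rest on pseudo-calibration [2]. They do not treat exactly sparse vectors in a kernel. In the other direction, Bandeira and Kunisky [1] obtained spark bounds for equiangular tight frames from degree-four inequalities. We know of no earlier square-root bound for the higher levels of the hierarchy for $(S)$.

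Our proof does not construct a positive pseudo-expectation. We use a family of functionals that satisfy the constraints exactly. Each is positive on squares up to a small multiple of a norm defined by the whole family, and a certificate then bounds its own norm. The use of Markov's inequality for degree bounds goes back to [20, 22]. Giving small weight to expensive solutions is also the idea behind integrality gaps such as [17].

Section 2 defines the relaxations. Section 3 proves the approximate positivity theorem, and Section 4 derives the barrier. Section 5 applies it to three families of matrices. Section 6 treats small cut-offs.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify $w\in\{0,1\}^n$ with its support $W$. We put $|w|=\sum_aw_a$, $u_a=1-w_a$, $w_T=\prod_{a\in T}w_a$ and $u_T=\prod_{a\in T}u_a$. The constant $C$ may change between occurrences, and we do not optimize it.

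Let $V=\ker A\ne\{0\}$, let $\Pi$ be the orthogonal projector onto $V$, and let $P=I-\Pi$. Put

$$\mathcal V=\{(x,w)\in V\times\{0,1\}^n:\ u_ax_a=0\text{ for all }a\},\qquad \mathcal V_1=\{(x,w)\in\mathcal V:\|x\|=1\}.$$

**Definition 2.1. (Relaxation values)** *For $r\ge1$ and $c>0$, let $s_r(A;c)$ be the supremum of all $\gamma$ such that*

$$|w|-\gamma=\sigma+\bar\sigma\,(c-|w|)\quad\text{on }\mathcal V_1\tag{2.1}$$

*for SOS polynomials $\sigma,\bar\sigma$ of degrees at most $2r$ and $2r-2$. Let $s_r(A)$ be the same supremum with $\bar\sigma=0$.*

Every certificate of order $r$ for $(S)$ in the hierarchy of [18] or of [14, (6.4)] restricts to an identity (2.1). Upper bounds on these values therefore apply to both hierarchies. They still apply if the equations $w_a^2=w_a$ are added and the multipliers of all equations have unrestricted degree.

Clearly $s_r(A)\le\operatorname{spark}(A)\le n$. If $A'$ consists of $n'$ columns of $A$, then

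$$s_r(A;c)\le s_r(A';c),\qquad\text{and}\qquad s_r(A';c)=s_r(A')\ \text{ if }c\ge n'.\tag{2.2}$$

For the inequality, set the other variables to zero. For the equality, use $c-|w|=c-n'+\sum_au_a^2$ on $\{0,1\}^{n'}$.

**Definition 2.2. (Incoherence)** *The matrix $A$ is $\mu$-incoherent if $\Pi_{aa}\ge1/4$ for all $a$ and $|\Pi_{ab}|\le\mu\sqrt{\Pi_{aa}\Pi_{bb}}$ for all $a\ne b$.*

The coherence bound of [11] is captured at order two.

**Proposition 2.1. (Coherence bound)** *If $\delta'>0$, $P_{aa}\ge\delta$ for all $a$ and $|P_{ab}|\le\delta'$ for all $a\neq b$, then $s_2(A)\ge1+\delta/\delta'$.*

*Proof.* On $\mathcal V_1$ we have $x^TPx=0$ and $w_ax_a=x_a$. Hence

$$\delta'(|w|-1)-\delta=\sum_a(P_{aa}-\delta)x_a^2+\sum_{a<b}\big[\delta'(x_aw_b)^2+2P_{ab}(x_aw_b)(x_bw_a)+\delta'(x_bw_a)^2\big].$$

Each bracket is a positive semidefinite quadratic form in $x_aw_b$ and $x_bw_a$. □

We need two classical facts. The first reduces to the scalar case by pairing with a unit vector.

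**Lemma 2.1. (Markov's inequality)** [4] *If $h$ is a univariate polynomial of degree at most $d$ with values in a Hilbert space, then $\|h'(0)\|\le2d^2\max_{0\le t\le1}\|h(t)\|$.*

Let $g$ be a standard Gaussian vector in $V$. For $z\in V$ and a vector-valued polynomial $F$ on $V$, put $\|F\|_z^2=\mathbb E\|F(z+g)\|^2$.

**Lemma 2.2. (Gaussian calculus)** [13] *If $\deg F\le d$, then $\|\nabla F\|_z^2\le d\|F\|_z^2$. For every orthogonal projector $\Pi'$ of $V$,*

$$\mathbb E\,F(z+\Pi'g)=\big(\exp(\tfrac12\langle\nabla,\Pi'\nabla\rangle)F\big)(z).$$

## 3 Approximately positive functionals

In this section $A$ is $\mu$-incoherent. We fix integers $d\ge2$ and $1\le K\le n$, and a real number $0<B\le\sqrt n$. We put

$$R=8d^2,\quad \nu=\frac n{\sqrt K},\quad \eta=\nu\mu,\quad \Gamma=R^8\max\{1,R^4\eta\}^{2d},\quad \epsilon=\frac\nu{B^2}+\frac{\eta B}{\sqrt n}.\tag{3.1}$$

The unit vectors $\pi_a=\Pi e_a/\sqrt{\Pi_{aa}}$ have a Gram matrix $G$ with $|G_{ab}|\le\mu$ for $a\ne b$. For $x\in V$ we have $\langle\pi_a,x\rangle=x_a/\sqrt{\Pi_{aa}}$, so

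$$\sum_a\langle\pi_a,x\rangle^2\le4\|x\|^2.\tag{3.2}$$

Let $\Pi_T$ be the orthogonal projector of $V$ onto $V_T=\{x\in V:x_a=0\text{ for }a\in T\}$. Let $\partial_a$ be the derivative in the direction $\pi_a$. Put $\Delta_af=f|_{w_a=1}-f|_{w_a=0}$ and $\Delta_T=\prod_{a\in T}\Delta_a$.

A polynomial function $f$ on $V\times\{0,1\}^n$ has a unique expansion $f=\sum_Tu_TF_T(x)$. For $W\subseteq[n]$ and $z\in V$, define

$$L_{W,z}(f)=\sum_{T\cap W=\emptyset}\mathbb E\,F_T\big(\Pi_T(z+g)\big).$$

This depends only on the restriction of $f$ to the face where $w_a=1$ for all $a\in W$.

**Lemma 3.1. (Exactness on the constraints)** *If $f$ vanishes on $\mathcal V$, then $L_{W,z}(f)=0$.*

*Proof.* By Möbius inversion, $F_T(x)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(x,[n]\setminus S)$. If $x\in V_T$, all these points lie in $\mathcal V$. □

Let $\mathcal P_d$ be the class of maps from $V\times\{0,1\}^n$ to Euclidean spaces that have degree at most $d$ in $x$ and are multilinear of degree at most $d$ in $w$. We call $q\in\mathcal P_d$ *reduced* if $\partial_a\Delta_aq=0$ for all $a$. Derivatives of reduced maps are reduced.

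**Lemma 3.2. (Reduction)** *Every $q\in\mathcal P_d$ agrees on $\mathcal V$ with a reduced map of no larger degree in $x$ or in $w$.*

*Proof.* Replace $q=\sum_Tu_TF_T$ by $\sum_Tu_T\,(F_T\circ\Pi_T)$. The values on $\mathcal V$ do not change, because there $u_T\neq0$ implies $x\in V_T$. The operator $\Delta_a$ keeps only the terms with $a\in T$, and for these $\Pi_T\pi_a=0$. □

We call a pair $(W,z)$ *admissible* if $z$ lies in the convex set

$$Z_W=\Big\{B\sum_{a\in W}t_a\pi_a:\ \sum_{a\in W}|t_a|\le1\Big\}.$$

In that case $\|z\|\le B$, and $|\langle\pi_b,z\rangle|\le B\mu$ for $b\notin W$. Define

$$\rho(W)=\sqrt{1+|W|/K},\qquad \lambda(q)=\max_{(W,z)\text{ admissible}}\frac{\|q(\cdot,W)\|_z}{\rho(W)}.$$

Adding at most $K$ elements to $W$ multiplies $\rho(W)$ by at most $\sqrt2$.

**Lemma 3.3. (Derivative bounds)** *Let $q\in\mathcal P_d$, and put $Dq=(u_a\Delta_aq)_{a\in[n]}\in\mathcal P_d$.*

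(i) *If $q$ is reduced, then $\lambda(\partial_aq)\le RB^{-1}\lambda(q)$ for every $a$.*

(ii) *$\lambda(Dq)\le R\sqrt{n/K}\,\lambda(q)$.*

(iii) *If $F$ is a polynomial on $V$ of degree at most $d$, then $\sum_a\|\partial_aF\|_z^2\le R^2\|F\|_z^2$.*

*Proof.* Fix an admissible pair $(W,z)$ and put $H=\sqrt2\rho(W)\lambda(q)$.

(i) Let $W'=W\cup\{a\}$. The segments from $z$ to $\pm B\pi_a$ lie in $Z_{W'}$. So the two $L^2$-valued polynomials

$$t\mapsto q\big(z+t(\pm B\pi_a-z)+g,\ W'\big)$$

have norm at most $H$ on $[0,1]$. Their derivatives at $0$ differ by $2B\,\partial_aq(z+g,W')$. Lemma 2.1 gives $\|\partial_aq(\cdot,W')\|_z\le2d^2H/B$. Since $q$ is reduced, $\partial_aq(\cdot,W')=\partial_aq(\cdot,W)$.

(ii) Let $J\subseteq W^c$ with $|J|\le K$, and let $E\subseteq J$. By multilinearity, $q(z+g,1_W+t1_E)$ for $t\in[0,1]$ is a convex combination of the $q(z+g,W')$ with $W\subseteq W'\subseteq W\cup J$. Its $L^2$ norm is therefore at most $H$. Lemma 2.1 gives $\|\sum_{a\in E}\Delta_aq(\cdot,W)\|_z\le2d^2H$.

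Thus every signed sum $\sum_{a\in J}\pm\Delta_aq(\cdot,W)$ has norm at most $4d^2H$. Averaging the squared norm over the signs yields

$$\sum_{a\in J}\|\Delta_aq(\cdot,W)\|_z^2\le16d^4H^2.$$

Now partition $W^c$ into at most $2n/K$ such sets $J$.

(iii) By (3.2) and Lemma 2.2, the sum is at most $4d\|F\|_z^2$. □

We combine these bounds in one condition. Fix $(W,z)$ and $f\in\mathcal P_d$, and write $f_T=(\Delta_Tf)(\cdot,W)$ for $T\subseteq W^c$. A *labeling* is a strictly increasing map $\iota:[v]\to W^c$. For $I\subseteq[v]$ and a multi-index $\alpha=(\alpha_1,\dots,\alpha_v)$, put $\partial_\iota^\alpha=\prod_i\partial_{\iota(i)}^{\alpha_i}$ and

$$N_f(I,\alpha)=\Big(\sum_\iota\|\partial_\iota^\alpha f_{\iota(I)}\|_z^2\Big)^{1/2},\qquad \theta(\alpha)=\prod_{i:\,\alpha_i=1}n^{-1/2}\prod_{i:\,\alpha_i\ge2}B^{-\alpha_i}.$$

Since $B\le\sqrt n$, we have $\theta(\alpha)\theta(\alpha')\le\theta(\alpha+\alpha')$.

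**Definition 3.1. (Tameness)** *The map $f$ is $\Lambda$-tame at $(W,z)$ if, for all $v$, $I$ and $\alpha$,*

$$N_f(I,\alpha)\le\Lambda\,n^{v/2}K^{-|I|/2}R^{|I|+|\alpha|}\,\theta(\alpha).$$

**Proposition 3.1. (Reduced maps are tame)** *A reduced $q\in\mathcal P_d$ is $\rho(W)\lambda(q)$-tame at every admissible pair $(W,z)$.*

*Proof.* If $\alpha_i>0$ for some $i\in I$, then $N_q(I,\alpha)=0$. Otherwise, let $k$ be the number of positions with $\alpha_i=1$. We enlarge the sum defining $N_q(I,\alpha)^2$ by letting each label outside $I$ range freely over $[n]$.

First sum over the $k$ labels with $\alpha_i=1$. By Lemma 3.3(iii), this removes their derivatives at the cost of a factor $R^{2k}$.

Next fix the other labels outside $I$, in one of $n^{v-|I|-k}$ ways, and let $\tilde q$ be the resulting derivative of $q$, of order $|\alpha|-k$. Each $u_T\Delta_T\tilde q$ with $|T|=|I|$ is a component of $D^{|I|}\tilde q$. So the sum over $T=\iota(I)$ is at most

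$$\rho(W)^2\lambda(D^{|I|}\tilde q)^2\le\rho(W)^2\lambda(q)^2\,(R^2n/K)^{|I|}(R/B)^{2(|\alpha|-k)},$$

by Lemma 3.3(i) and (ii). Multiplying the three factors gives the claim. □

**Theorem 3.1. (Approximate positivity)** *Suppose that $\Gamma\epsilon\le1$. If $f\in\mathcal P_d$ is $\Lambda$-tame at an admissible pair $(W,z)$, then*

$$\big|L_{W,z}(\|f\|^2)-\|f(\cdot,W)\|_z^2\big|\le\Gamma\epsilon\,\Lambda^2.$$

*If $z=0$, then $\epsilon$ can be replaced by $\nu/B^2$ in this bound.*

*Proof.* Put $X=z+g$, $y_a=\langle\pi_a,z\rangle$ and $\zeta=\max_{a\notin W}|y_a|$, with $\zeta=0$ if $W=[n]$. Let

$$\epsilon_0=\nu/B^2,\qquad \epsilon_1=\nu\zeta/\sqrt n,\qquad \bar\epsilon=\epsilon_0+\epsilon_1\le\epsilon.$$

We prove the bound with $\bar\epsilon$ in place of $\epsilon$, which gives both assertions. Since $\nu\ge\sqrt n$, we have $\zeta\le\epsilon_1$. The hypothesis gives $\epsilon_0\le1$ and $B\ge1$, hence $\mu\le\epsilon\le1/(8d)$.

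*Step 1: expansion into walks.* On the face where $w_a=1$ for $a\in W$, we have

$$\|f\|^2=\sum_{T,T'\subseteq W^c}w_{T\cup T'}\langle f_T,f_{T'}\rangle.$$

The term $T=T'=\emptyset$ contributes $\|f(\cdot,W)\|_z^2$. In every other nonzero term, $U=T\cup T'$ has a size $v$ with $1\le v\le2d$.

For $S\subseteq U$, the principal submatrix $G_S$ is invertible, and $\Pi_S=I-\sum_{a,b\in S}(G_S^{-1})_{ab}\pi_a\pi_b^T$ on $V$. Lemma 2.2 and Taylor's formula give, for every polynomial $F$,

$$\mathbb E\,F(\Pi_SX)=\mathbb E\,(e^{-Q_S}F)(X),\qquad Q_S=\sum_{a,b\in S}(G_S^{-1})_{ab}\big(y_a+\tfrac12\partial_a\big)\partial_b .$$

Here the $y_a$ are constants. Therefore

$$L_{W,z}(w_UF)=\sum_{j\ge0}\frac{(-1)^j}{j!}\sum_{S\subseteq U}(-1)^{|S|}\,\mathbb E\,(Q_S^jF)(X).\tag{3.3}$$

A *walk* is a sequence $c_0,\dots,c_\ell$, with $\ell\ge0$, in which consecutive terms differ. Its weight is $\prod_i(-G_{c_{i-1}c_i})$. By the Neumann series, which converges absolutely, $(G_S^{-1})_{ab}$ is the total weight of the walks in $S$ from $a$ to $b$. So $Q_S^j$ is a sum over $j$-tuples of walks in $S$. The alternating sum in (3.3) keeps, with sign $(-1)^v$, exactly the tuples that together visit all of $U$. In particular only $j\ge1$ contributes.

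Fix the first and last points of the $j$ walks, and let $h$ be the number of distinct last points. A tuple that visits all of $U$ forms a graph on $U$ with at most $h$ components, so it has at least $v-h$ steps. There are at most $\binom{\ell+j-1}{j-1}v^\ell\le2^{j-1}(2v)^\ell$ tuples with $\ell$ steps in total. As $2v\mu\le1/2$, the total weight of the tuples that are kept has absolute value at most

$$2^j(2v\mu)^{v-h}.\tag{3.4}$$

*Step 2: summation over labelings.* Write $U=\iota([v])$, $T=\iota(I)$ and $T'=\iota(I')$, so that $I\cup I'=[v]$. By the Leibniz rule, each operator $(y_a+\frac12\partial_a)\partial_b$ acting on $\langle f_T,f_{T'}\rangle$ splits into six terms.

A *pattern* consists of $v,j,I,I'$, the positions in $[v]$ of the $2j$ endpoints, and one of the six terms for each walk. For given $v$ and $j$ there are at most $3^v(6v^2)^j$ patterns. A pattern determines $h$, the number $\beta\le j$ of factors $y_a$, and the multi-indices $\alpha,\alpha'$ of the derivatives that fall on $f_T$ and $f_{T'}$. They satisfy $|\alpha|+|\alpha'|=2j-\beta$.

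Sum over all labelings for a fixed pattern. By (3.4) and the Cauchy–Schwarz inequality, the result has absolute value at most

$$2^j(2v\mu)^{v-h}\zeta^\beta N_f(I,\alpha)N_f(I',\alpha').$$

By tameness and $v\le|I|+|I'|\le2v$, this is at most

$$2^j(2v\eta)^{v-h}R^{2v+2j}\Lambda^2\cdot\big[\nu^h\zeta^\beta\,\theta(\alpha+\alpha')\big].\tag{3.5}$$

*Step 3: the bracket is at most $\bar\epsilon^{\,j}$.* Let $k$ be the number of entries of $\alpha+\alpha'$ that equal $1$, and put $t=2j-\beta-k$. Then $\theta(\alpha+\alpha')=n^{-k/2}B^{-t}$. We have $h\le j$. Every last point carries a derivative, so also $h\le k+t/2$.

If $k\ge\beta$, we use $h\le j$ and $n^{-1/2}\le B^{-1}$. The bracket is at most

$$\nu^j\zeta^\beta n^{-\beta/2}B^{-2(j-\beta)}=\epsilon_1^\beta\epsilon_0^{j-\beta}.$$

If $k<\beta$, then $t/2\ge j-\beta$, and we use $h\le k+t/2$. The bracket is at most

$$\epsilon_1^k\,\zeta^{\beta-k}\epsilon_0^{t/2}\le\epsilon_1^\beta\epsilon_0^{j-\beta}.$$

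*Step 4: summation over patterns.* We have $2v\le R$, $12v^2\le R^2$ and $3^vR^{2v}\le R^{3(v-h)+3j}$. By (3.5), all patterns with given $v$ and $j$ together contribute at most

$$\max\{1,R^4\eta\}^{2d}(R^7\bar\epsilon)^j\Lambda^2.$$

Since $R^7\bar\epsilon\le1/2$ and $4d\le R$, the sum over $1\le v\le2d$ and $j\ge1$ is at most $\Gamma\bar\epsilon\Lambda^2$. □

## 4 A square-root barrier for the hierarchy

From now on $d=r+1$, so that $R=8(r+1)^2$. We first remove the sphere constraint.

**Lemma 4.1. (Homogenization)** *Let $\sigma$ be an SOS polynomial of degree at most $2r$. There is a reduced $q\in\mathcal P_d$, of degree at most $r$ in $w$, such that on $\mathcal V$*

$$\|q(x,w)\|^2=\tfrac12\|x\|^{2d}\big(\sigma(x/\|x\|,w)+\sigma(-x/\|x\|,w)\big),$$

*where the right side is read as $0$ at $x=0$.*

*Proof.* Write $\sigma=\|p\|^2$ with $\deg p\le r$, and make $p$ multilinear in $w$. Split $p=p_0+p_1$, where $p_0$ collects the terms whose degree in $x$ has the parity of $d$. The average of $\sigma(\pm x,w)$ is $\|p_0\|^2+\|p_1\|^2$.

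Multiply the terms by powers of $\|x\|^2$ to obtain maps $\hat p_0$ and $\hat p_1$ that are homogeneous in $x$ of degrees $d$ and $d-1$. Apply Lemma 3.2 to $(\hat p_0,\ x\otimes\hat p_1)$. □

**Theorem 4.1. (Square-root barrier)** *Let $A$ be a $\mu$-incoherent matrix with $n$ columns, and let $r\ge1$.*

(i) *If $\mu\sqrt n\le(8(r+1)^2)^{-4}$, then $s_r(A)\le(2r)^C(1+n\mu)$.*

(ii) *In all cases, $s_r(A)\le\big(2r(1+\mu\sqrt n)\big)^{Cr}\sqrt n$.*

*The same bounds hold for $s_r(A;c)$ whenever $c\ge n$.*

*Proof.* In the notation (3.1), we claim that

$$s_r(A)\le5\Gamma^5\sqrt K\qquad\text{if }K=n\text{ or }K\ge16\Gamma^{10}.\tag{4.1}$$

If $K=n<16\Gamma^{10}$, this follows from $s_r(A)\le n$. So let $K\ge16\Gamma^{10}$, and take $B=\sqrt n/\Gamma^2$. Then

$$\Gamma\epsilon=\frac{\Gamma^5}{\sqrt K}+\frac\eta\Gamma\le\frac12 .$$

Suppose that $|w|-\gamma=\sigma$ on $\mathcal V_1$, where $\gamma\ge0$ and $\sigma$ is an SOS polynomial of degree at most $2r$. Lemma 4.1 gives a reduced $q\in\mathcal P_d$ with

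$$\|q\|^2=\|x\|^{2d}(|w|-\gamma)\quad\text{on }\mathcal V.$$

Let $(W,z)$ be admissible, and put $X=z+g$ and $M(z)=\mathbb E\|X\|^{2d}$. Since $\dim V=\operatorname{tr}\Pi\ge n/4$, we have $M(0)^{1/(2d)}\ge\sqrt n/2$. Minkowski's inequality gives

$$M(z)\le(1+2B/\sqrt n)^{2d}M(0)\le2M(0).$$

For $a\in W$ we have $L_{W,z}(w_a\|x\|^{2d})=M(z)$. For $a\notin W$,

$$L_{W,z}(w_a\|x\|^{2d})=\mathbb E\Big[\|X\|^{2d}-\big(\|X\|^2-\langle\pi_a,X\rangle^2\big)^d\Big]\le d\,\mathbb E\big[\langle\pi_a,X\rangle^2\|X\|^{2d-2}\big].$$

Lemma 3.1 and (3.2) now yield

$$L_{W,z}(\|q\|^2)\le(|W|+4d-\gamma)\,M(z).\tag{4.2}$$

We use (4.2) twice. First take a pair $(W,z)$ at which $\lambda(q)$ is attained. By Proposition 3.1, Theorem 3.1 and $K\ge4d$,

$$\tfrac12\rho(W)^2\lambda(q)^2\le L_{W,z}(\|q\|^2)\le2K\rho(W)^2M(0).$$

Hence $\lambda(q)^2\le4KM(0)$.

Next take $(W,z)=(\emptyset,0)$. The second assertion of Theorem 3.1 gives

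$$(4d-\gamma)M(0)\ge L_{\emptyset,0}(\|q\|^2)\ge-\frac{\Gamma^5}{\sqrt K}\,\lambda(q)^2\ge-4\Gamma^5\sqrt K\,M(0).$$

So $\gamma\le4d+4\Gamma^5\sqrt K$, which proves (4.1).

For (ii), take $K=n$. Then $\eta=\mu\sqrt n$ and $\Gamma\le(R^4(1+\mu\sqrt n))^{2d+2}$.

For (i), take $K=\min\{n,\lceil R^{82}(1+n\mu)^2\rceil\}$. For either value of the minimum we have $\eta\le R^{-4}$, so $\Gamma=R^8$ and (4.1) applies. It gives $s_r(A)\le R^{82}(1+n\mu)$.

The last assertion follows from (2.2). □

## 5 Three families of matrices

### 5.1 Tight frames

Let $A$ have unit columns and satisfy $AA^T=(n/m)I$. Its *coherence* is the largest absolute inner product of two distinct columns. An equiangular tight frame has coherence $\sqrt{(n-m)/(m(n-1))}\le1/\sqrt m$, so the next result applies to it with $\kappa=1$.

**Corollary 5.1. (Tight frames of small coherence)** *Let $A$ be a real unit-norm tight frame with $n\ge2m$ and coherence at most $\kappa/\sqrt m$, where $\kappa\ge1$. For all $r\ge2$,*

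$$\sqrt m/\kappa\le s_r(A)\le(2\kappa r)^{Cr}\sqrt m.$$

*If $n\ge(2r)^C\kappa^2m$, then $s_r(A)\le(2r)^C\kappa\sqrt m$.*

*Proof.* Here $P=(m/n)A^TA$. The lower bound follows from Proposition 2.1. Moreover $A$ is $\mu$-incoherent with $n\mu=2\kappa\sqrt m$. If $n\ge4R^8\kappa^2m$, apply Theorem 4.1(i). Otherwise apply Theorem 4.1(ii), using $\mu\sqrt n\le2\kappa$ and $\sqrt n\le2R^4\kappa\sqrt m$. □

### 5.2 A Paley matrix

Let $p\equiv1\pmod4$ be prime and let $m=(p-1)/2$. Let $A_p\in\mathbb R^{m\times p}$ have the rows $(\cos(2\pi ja/p))_a$ and $(\sin(2\pi ja/p))_a$, where $j$ runs over the quadratic residues with $0<j<p/2$.

**Corollary 5.2. (An explicit gap)** *We have $\operatorname{spark}(A_p)=(p+1)/2$, whereas $\sqrt p\le s_r(A_p)\le(2r)^{Cr}\sqrt p$ for all $r\ge2$.*

*Proof.* The kernel consists of the real vectors whose Fourier transform vanishes at all $m$ nonzero quadratic residues. By Chebotarëv's theorem [23], every minor of the Fourier matrix of prime order is nonzero. So the spark is $m+1$.

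We have $P_{aa}=m/p$, and the quadratic Gauss sum gives $P_{ab}=(-1\pm\sqrt p)/(2p)$ for $a\ne b$. Thus $A_p$ is $(2/\sqrt p)$-incoherent. Apply Proposition 2.1 and Theorem 4.1(ii). □

### 5.3 Gaussian matrices

Let $A$ have independent standard Gaussian entries, with $2m\le n\le e^{m/200}$. Its spark is $m+1$ almost surely.

Fix a submatrix $A'$ with $n'\ge2m$ columns, and let $P'$ project onto its row space. For a fixed unit vector $y$ and $0<\tau<1$, the probability that $|\|P'y\|^2-m/n'|>\tau m/n'$ is at most $2e^{-m\tau^2/12}$ [7]. Take $\tau=\sqrt{48\log n'/m}\le1/2$, and apply this to the $n'^2$ vectors $e_a$ and $(e_a\pm e_b)/\sqrt2$. With probability at least $1-2/n'^2$,

$$|P'_{aa}-m/n'|\le\tau m/n'\quad\text{and}\quad|P'_{ab}|\le\tau m/n'\qquad\text{for all }a\ne b.\tag{5.1}$$

In that event $A'$ is $\mu$-incoherent with $n'\mu\le28\sqrt{m\log n'}$.

**Corollary 5.3. (Order bounds for Gaussian matrices)** *With probability at least $1-2/m$, we have $s_2(A)\ge\sqrt{m/(200\log n)}$, and the following hold for all $r$ and $c$.*

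(i) *If $\min\{n,c\}\ge(2r)^Cm\log n$, then $s_r(A;c)\le(2r)^C\sqrt{m\log n}$.*

(ii) *If $c\ge2m$, then $s_r(A;c)\le(2r\log m)^{Cr}\sqrt m$.*

*Proof.* By a union bound, with the stated probability (5.1) holds for the first $n'$ columns, for every $n'\in[2m,n]$. The lower bound follows from Proposition 2.1. For (i), use (2.2) and Theorem 4.1(i) with $n'=\min\{n,\lfloor c\rfloor\}$. For (ii), use (2.2) and Theorem 4.1(ii) with $n'=2m$. □

Sparse variants of the hierarchy keep only some of the monomials. A random restriction, as in resolution lower bounds [3], shows that this does not help as long as the exponents are moderate.

**Corollary 5.4. (Size bound for sparse certificates)** *With probability at least $1-1/m^2$, the following holds for every integer $t\ge2$ with $n\ge t^Cm\log n$. Let $\mathcal M$ be a set of fewer than $2^{t-1}$ monomials in $(x,w)$, with all exponents at most $t$. If $|w|-\gamma=\sum_jq_j^2$ on $\mathcal V_1$ with all $q_j\in\operatorname{span}\mathcal M$, then $\gamma\le t^C\sqrt{m\log n}$.*

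*Proof.* We may assume $n\ge4m$. Let $J$ be a uniformly random set of $\lfloor n/2\rfloor$ columns. By averaging, with probability at least $1-1/m^2$ over $A$, condition (5.1) holds for at least half of the sets $J$.

Set $x_a=w_a=0$ for $a\notin J$. A monomial involving at least $t$ indices survives with probability at most $2^{-t}$. So some $J$ satisfies (5.1) and removes all such monomials of $\mathcal M$. The restricted certificate has order at most $2t^2$, and Theorem 4.1(i) applies. □

## 6 The hierarchy with a small cut-off

In [14] the cut-off exceeds the objective value at a feasible point. One may instead take $c$ below the spark and try to prove $\operatorname{spark}(A)>c$ by showing that $s_r(A;c)>c$. The value $s_r(A;c)$ is nonincreasing in $c$, so this is a stronger use of the hierarchy. Theorem 3.1 limits it as well.

**Theorem 6.1. (Barrier with a cut-off)** *Let $A$ be $\mu$-incoherent, let $r\ge1$ and let $R=8(r+1)^2$. If*

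$$c\ge22R^3(1+\mu\sqrt n)\,n^{1-1/(24r+30)},$$

*then $s_r(A;c)\le c$.*

*Proof.* By (2.2) we may assume $c<n$. Take $K=n$ and $B=n^{1/3}$ in (3.1). Then $\eta=\mu\sqrt n$, $\epsilon=(1+\eta)n^{-1/6}$ and $\rho(W)^2\le2$. The hypothesis gives

$$\tau:=\Gamma\epsilon\le\big(R^3(1+\eta)\big)^{4d+1}n^{-1/6}\le\Big(\frac c{22n}\Big)^{4d+1}<1.\tag{6.1}$$

In particular $n\ge\Gamma^6$ and $c\ge\sqrt n\ge4d$.

Suppose that (2.1) holds with $\gamma>c$. Add $c-|w|$ to both sides, and apply Lemma 4.1 to $\sigma$ and to $1+\bar\sigma$. We obtain reduced maps $q,q'\in\mathcal P_d$, of degree at most $d-1$ in $w$, with

$$(c-\gamma)\|x\|^{2d}=\|q\|^2+(c-|w|)\|q'\|^2\quad\text{on }\mathcal V.\tag{6.2}$$

Put $\bar q=(q,\sqrt n\,q')$ and $\lambda=\lambda(\bar q)$.

*Small sets.* Let $(W,z)$ be admissible with $|W|\le c/2$, and put $f=(w_aq')_{a\notin W}\in\mathcal P_d$. On the face where $w_a=1$ for $a\in W$, the right side of (6.2) equals

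$$\|q\|^2+(c-|W|)\|q'\|^2-\|f\|^2.$$

By Proposition 3.1, $q$ is $\sqrt2\lambda$-tame and $q'$ is $\sqrt{2/n}\,\lambda$-tame. The $a$th component of $f_T$ is $q'_{T\setminus\{a\}}+q'_T$ if $a\in T$, and zero otherwise. Hence

$$N_f(I,\alpha)\le\sum_{i\in I}\big(N_{q'}(I\setminus\{i\},\alpha)+N_{q'}(I,\alpha)\big).$$

Only $|I|\le d$ matters, and $d(\sqrt n/R+1)\le\sqrt n$. So $f$ is $\sqrt2\lambda$-tame. Also $f(\cdot,W)=0$.

Apply $L_{W,z}$ to (6.2), and use Theorem 3.1 for $q$, $q'$ and $f$. The left side gives a negative number, so

$$\frac c{2n}\,\|\bar q(\cdot,W)\|_z^2<6\tau\lambda^2.\tag{6.3}$$

*Extrapolation.* Let $\lambda$ be attained at $(W^*,z^*)$, where $z^*=B\sum_{a\in W^*}t_a\pi_a$ and $\sum|t_a|\le1$. For $W\subseteq W^*$ put

$$z_W=B\sum_{a\in W}t_a\pi_a\in Z_W,\qquad h(W)=\bar q(z_W+g,W)\in L^2.$$

Let $H$ be the maximum of $\|h(W)\|$ over $W\subseteq W^*$ with $|W|\le c/2$. We claim that

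$$\lambda\le\|h(W^*)\|\le(22n/c)^{2d}H.\tag{6.4}$$

This is clear if $|W^*|\le c/2$. Otherwise, note that $h$ is a polynomial of degree at most $2d$ in $1_W$. Its average over the subsets of size $i$ is therefore a polynomial of degree at most $2d$ in $i$ (see [20]). Interpolate it at $i=0,s,\dots,2ds$, where $s=\lfloor c/(4d)\rfloor\ge c/(8d)$. Lagrange's formula gives

$$\|h(W^*)\|\le H\sum_{i=0}^{2d}\frac{(n/s)^{2d}}{i!\,(2d-i)!}=\frac{(2n/s)^{2d}}{(2d)!}\,H\le\Big(\frac{8en}c\Big)^{2d}H,$$

which proves (6.4).

Combining (6.4), (6.3) and (6.1), we get

$$\lambda^2<\Big(\frac{22n}c\Big)^{4d}\,\frac{12n}c\,\tau\lambda^2\le\lambda^2,$$

a contradiction. □

**Remark 6.1.** *Theorem 6.1 applies to $A_p$. By (2.2) and (5.1), it also applies with high probability to the Gaussian matrices of Section 5.3, through their first $2m$ columns. In both cases $s_r(A;c)\le c$ as soon as*

$$c\ge Cr^6\sqrt{\log m}\;m^{1-1/(24r+30)}.$$

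*So no fixed order certifies spark $m^{1-o(1)}$, and certifying spark above $m/\log m$ requires order $\Omega(\log m/\log\log m)$.*

*Two questions remain open here. We have not proved the exponent $1/2$ for cut-offs below $2m$. We also do not know whether incoherence can be dropped for matrices with $n\ge(2r)^Cm$.*
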